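\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}

\title{Fastest Placement of Noise-Corrupted Leaders in Cycle and Path Consensus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a cycle, the performance of noise-free leaders depends on the gaps between them, but not on the order of these gaps. We ask which gaps, in which order, give the fastest convergence when the leaders are noise-corrupted. For unit edge weights and a common degree of stubbornness $\kappa>0$, we find all optimal sets of $k$ leaders in cycles and paths with $n>k$ nodes. The answer does not depend on $\kappa$, and every set that no one-step move of a leader improves is optimal. On a cycle, the optimal set is the maximally even set. On a path, the leaders are the nodes nearest to the midpoints of $k$ equal cells, and the path is as fast as the cycle exactly when $n/\gcd(n,k)$ is odd. A continuous version of the argument proves a conjecture of Exner on repulsive point interactions. Finally, when $k$ divides $n$ and $\kappa\ge4$, we show that equal spacing on a cycle minimizes the mean-square transient error at every time.
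\end{abstract}

\section{Introduction}

In a leader-follower consensus network, a few agents observe a reference signal, and the others learn it from their neighbors. A \emph{noise-free} leader holds the reference value exactly~\cite{PB10}. A \emph{noise-corrupted} leader is pulled toward it with a finite gain, its degree of stubbornness, and continues to respond to its neighbors~\cite{LFJ14}.

The two models behave differently in one dimension. Noise-free leaders cut a cycle into independent segments. Patterson, Yi, and Zhang~\cite{PYZ17} use this to show that $k$ such leaders minimize the steady-state variance exactly when their gaps differ by at most one. If $k$ does not divide the number of nodes $n$, the long and short gaps may come in any order. Noise-corrupted leaders do not cut the cycle, and so the order matters. The same paper treats two of them, which is too few for a question of order to arise.

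We ask how the gaps should be chosen and ordered so that a network with noise-corrupted leaders settles as fast as possible. For unit edge weights and a common gain $\kappa$, we determine every leader set that maximizes the convergence rate of a cycle or a path, for all $n$, $k$, and $\kappa$. The proofs show that, at a local optimum, the slowest mode of the network traces an orbit of a circle homeomorphism. We also solve the problem in which leaders with arbitrary positive gains are placed anywhere on a continuous loop. Lastly, for cycles with $k\mid n$ and $\kappa\ge4$, we prove that a single placement is optimal throughout the transient.

Leader selection for fast convergence has been approached through supermodular optimization~\cite{CABP14} and through eigenvalue bounds~\cite{PS16}. Patterson, McGlohon, and Dyagilev~\cite{PMD16} give exact algorithms for weighted paths and cycles, which rely on the decoupling by noise-free leaders. Fitch and Leonard~\cite{FL16} show that antipodal nodes minimize the steady-state variance for two noise-corrupted leaders in an even cycle. The closest result on the eigenvalue problem is due to Exner~\cite{E19}. He proves that equal spacing of identical repulsive point interactions on a loop maximizes the lowest eigenvalue for weak and for strong coupling, and he conjectures this for all couplings. Theorem~\ref{loop.thm} contains that conjecture, of which we know no earlier proof.

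Our optimal sets in cycles are known as maximally even sets~\cite{CD91}, or balanced words. They also solve extremal problems in queueing~\cite{H85}, and Dance and Silander~\cite{DS17} obtain them from threshold rules for a scalar Riccati recursion, a mechanism that appears here too. Balanced words maximize certain cyclic continuants~\cite{DZ21} and the growth of products of co-parallel matrices~\cite{L24}. These two results concern factors with real eigenvalues. They do not cover our problem, where the transfer matrix of a follower is conjugate to a rotation.

Section~\ref{model.sec} states the problem, and Section~\ref{rot.sec} relates it to circle maps. Section~\ref{main.sec} contains the main theorems. We compare them with the noise-free case in Section~\ref{compare.sec}, give examples in Section~\ref{ex.sec}, and conclude in Section~\ref{concl.sec}.

\section{System Model and Problem Formulation}\label{model.sec}

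Let $G$ be a connected, undirected graph with $n$ nodes, unit edge weights, and Laplacian $L$. Let $S$ be a nonempty set of leaders with common gain $\kappa>0$, and let $D_S$ be its diagonal indicator matrix. The deviations from the reference obey
\[
\dot{\mathbf x}=-H_S\mathbf x+\boldsymbol\nu,\qquad H_S=L+\kappa D_S,
\]
where $\boldsymbol\nu$ is standard white noise.

\subsection{Performance Measures}

The \emph{convergence rate} $\lambda(S)$ is the smallest eigenvalue of $H_S$. By the Perron--Frobenius theorem, it is simple, and it is the only eigenvalue with a positive eigenvector. We call this vector $\psi$ the \emph{slowest mode}. Adding a leader strictly increases the rate, so we fix $1\le k<n$ and solve
\begin{equation}\label{prob.eq}
\text{maximize }\lambda(S)\quad\text{subject to }|S|=k.
\end{equation}
A set is \emph{locally optimal} if its rate cannot be strictly increased by moving one leader to an adjacent follower.

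We also consider the \emph{transient error}
\[
P_t(S)=\tr e^{-2tH_S}.
\]
Without noise, this is $\mathbf E\|\mathbf x(t)\|^2$ when $\mathbf x(0)$ has mean zero and identity covariance. With noise and $\mathbf x(0)=0$, the total variance at time $T$ is $\int_0^TP_t(S)\,dt$.

\subsection{Leader Sets as Words}

A leader set in a cycle is a periodic word $w$, with $w_i=1$ at leaders and $w_i=0$ at followers. Let $\alpha$ be its density of ones. For $i\in\mathbb Z$, define
\[
h(0)=0,\quad h(i)-h(i-1)=w_i,\quad d(i)=h(i)-\alpha i.
\]
The \emph{discrepancy} $d$ is periodic. With $a=2-\lambda$, the eigenvalue equation is
\begin{equation}\label{rec.eq}
\psi_{i-1}+\psi_{i+1}=(a+\kappa w_i)\psi_i.
\end{equation}
Equivalently, $(\psi_{i-1},\psi_i)\tp=A_{w_i}(\psi_i,\psi_{i+1})\tp$, where
\[
A_0=\begin{pmatrix}a&-1\\1&0\end{pmatrix},\qquad
A_1=\begin{pmatrix}a+\kappa&-1\\1&0\end{pmatrix}.
\]
If $w$ has period $q$, and $H$ is the corresponding operator on $q$-periodic sequences, we have the standard identity~\cite[Ch.~7]{T00}
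\begin{equation}\label{det.eq}
\det(H-\lambda I)=\tr(A_{w_1}\cdots A_{w_q})-2.
\end{equation}

\section{Relationship to Circle Maps}\label{rot.sec}

Define $\sigma>1$ by
\[
\sigma-\sigma^{-1}=\kappa.
\]
Our first lemma shows, in any graph, that a leader should step toward a follower at which the slowest mode is more than $\sigma$ times as large.

\begin{lemma}\label{move.lem}
Let $\psi$ be the slowest mode for $S$. Let $i\in S$ and $j\notin S$ be adjacent, with $\psi_j\ge\sigma\psi_i$, and let $S'$ result from moving the leader at $i$ to $j$. Then $\lambda(S')\ge\lambda(S)$. The inequality is strict if $\psi_j>\sigma\psi_i$, or if the edge $(i,j)$ lies on a cycle.
\end{lemma}

\begin{IEEEproof}
For $r>0$, let $Q_r(x,y)=(rx-y)^2/r$. The eigenvalue equation gives the usual ground-state representation
\[
f\tp(H_S-\lambda(S)I)f=\sum_{(u,v)}Q_{\psi_v/\psi_u}(f_u,f_v),
\]
with one term for each edge. Replacing $H_S$ by $H_{S'}$ adds $\kappa(f_j^2-f_i^2)$. With $r=\psi_j/\psi_i$, the term of edge $(i,j)$ becomes
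\[
Q_{r-\kappa}(f_i,f_j)+\kappa\Big(1-\frac1{r(r-\kappa)}\Big)f_j^2.
\]
This is nonnegative, since $r\ge\sigma$ and $r-\kappa\ge\sigma^{-1}$. Hence $\lambda(S')\ge\lambda(S)$.

If equality holds, all terms vanish when $f$ is the slowest mode for $S'$. Then $r=\sigma$, $f_j/f_i=r-\kappa$, and $f/\psi$ is constant across every other edge. If $(i,j)$ lies on a cycle, the last property gives $f_j/f_i=r$, a contradiction.
\end{IEEEproof}

Our second lemma turns this local condition into a global one.

\begin{lemma}\label{circle.lem}
Let $w$ be a periodic word containing both letters, and let $\psi$ be a positive periodic solution of (\ref{rec.eq}). Suppose that $\psi_v\le\sigma\psi_u$ whenever a leader $u$ is adjacent to a follower $v$. Then
\[
d(j)-d(i)\le1\quad\text{for all }i,j.
\]
If equality holds, then $w_jw_{j+1}=10$ with $\psi_{j+1}=\sigma\psi_j$, and $w_iw_{i+1}=01$ with $\psi_i=\sigma\psi_{i+1}$.
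\end{lemma}

\begin{IEEEproof}
Summing (\ref{rec.eq}) over a period shows that $a<2$. Let $r_i=\psi_i/\psi_{i+1}$, so that
\begin{equation}\label{ric.eq}
r_{i-1}+1/r_i=a+\kappa w_i.
\end{equation}

We first confine the ratios to an interval. If $r_i$ is the largest ratio, then $r_i+1/r_i\le r_i+1/r_{i+1}\le a+\kappa$. If $r_i$ is the smallest, then $r_i+1/r_i\le r_{i-1}+1/r_i\le a+\kappa$. By convexity,
\[
a<r_i+1/r_i\le a+\kappa\quad\text{for every }i.
\]
Comparing with (\ref{ric.eq}), we get $r_i>r_{i-1}$ at followers and $r_i\le r_{i-1}$ at leaders. The maximum of $r_i$ is therefore attained where $w_iw_{i+1}=01$, and the minimum where $w_iw_{i+1}=10$. By hypothesis, all ratios lie in $[\sigma^{-1},\sigma]$, an interval of length $\kappa$.

We now join the ends of this interval. Define
\[
\Theta(\kappa m+r)=a+\kappa m-1/r
\]
for $m\in\mathbb Z$ and $r\in[\sigma^{-1},\sigma]$. The two definitions at each endpoint agree, because $-\sigma^{-1}=\kappa-\sigma$. Thus $\Theta$ is an increasing homeomorphism of $\mathbb R$ that commutes with translation by $\kappa$. The points $X_i=\kappa h(i)+r_i$ satisfy $X_{i-1}=\Theta(X_i)$, by (\ref{ric.eq}).

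Fix $i$ and $j$, and let $m=h(j)-h(i)-1$. Applying powers of $\Theta$ shows that
\[
X_{j+t}-X_{i+t}-\kappa m
\]
has the same sign for all $t\in\mathbb Z$. Its value at $t=0$ is $\kappa+r_j-r_i\ge0$, and its average over a period is $\kappa(1-d(j)+d(i))$. This proves the inequality.

Equality forces $r_j=\sigma^{-1}$ and $r_i=\sigma$. It also makes $j$ a maximum of $d$ and $i$ a minimum. Since $0<\alpha<1$, this gives the stated letters.
\end{IEEEproof}

\section{Leader Selection Analysis}\label{main.sec}

Write $\alpha=k/n$ and $q=n/\gcd(n,k)$. The \emph{maximally even set} is
\[
S^\star=\{\lceil jn/k\rceil:\ j=1,\dots,k\}.
\]
Its word $w^\star$ has $h(i)=\lfloor\alpha i\rfloor$ and period $q$. With $a=2-\lambda$, let
\[
\Delta(\lambda)=\tr(A_{w^\star_1}\cdots A_{w^\star_q}).
\]

\subsection{$k$ Noise-Corrupted Leaders in a Cycle}

\begin{theorem}\label{cycle.thm}
Consider a cycle with $n\ge3$ nodes, $1\le k<n$, and $\kappa>0$. For a set $S$ of $k$ leaders, the following are equivalent:
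\begin{enumerate}
\item $S$ solves (\ref{prob.eq}).
\item $S$ is locally optimal.
\item $S$ is a rotation of $S^\star$.
\end{enumerate}
The optimal rate is the smallest root of $\Delta(\lambda)=2$.
\end{theorem}

\begin{IEEEproof}
Clearly 1) implies 2). Assume 2). By Lemma~\ref{move.lem}, $\psi_v<\sigma\psi_u$ whenever a leader $u$ is adjacent to a follower $v$. Lemma~\ref{circle.lem} then gives $\max d-\min d<1$. Rotate the cycle so that $d$ is largest at $0$. Then $\alpha i-1<h(i)\le\alpha i$ for all $i$, which is 3).

An optimal set exists, and all rotations of $S^\star$ have the same rate. Hence 3) implies 1). The slowest mode for $S^\star$ is $q$-periodic by uniqueness, so the last claim follows from (\ref{det.eq}).
\end{IEEEproof}

\subsection{$k$ Noise-Corrupted Leaders in a Path}

Number the nodes of the path $1,\dots,n$, and picture node $i$ as the interval $[i-1,i]$. Divide $[0,n]$ into $k$ equal cells. The next theorem says that the leaders should cover the midpoints of these cells.

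\begin{theorem}\label{path.thm}
Consider a path with $n$ nodes, $1\le k<n$, and $\kappa>0$. For $S=\{s_1<\dots<s_k\}$, the following are equivalent:
\begin{enumerate}
\item $S$ solves (\ref{prob.eq}).
\item $S$ is locally optimal.
\item $s_j-1\le\dfrac{(2j-1)n}{2k}\le s_j$ for $j=1,\dots,k$.
\end{enumerate}
If $q$ is odd, the optimal set is unique, and its rate is the smallest root of $\Delta(\lambda)=2$, as in the cycle. If $q$ is even, there are exactly $2^{\gcd(n,k)}$ optimal sets. Their rate is strictly smaller, and it is the smallest root of
\[
\Delta(\lambda)=\sqrt{\kappa^2+4}.
\]
\end{theorem}

\begin{IEEEproof}
Extend the word of $S$ and its slowest mode to $\mathbb Z$ with period $2n$, by setting $w_{1-i}=w_i$ and $\psi_{1-i}=\psi_i$. The extensions satisfy (\ref{rec.eq}), so the resulting $2n$-node cycle also has rate $\lambda(S)$. Further, $d(-i)=-d(i)$ and $d(0)=d(n)=0$.

Condition 3) says that $d(s_j)\le\frac12$ and $d(s_j-1)\ge-\frac12$. Since $d$ rises at leaders and falls at followers, it is equivalent to
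\begin{equation}\label{half.eq}
|d(i)|\le\tfrac12\quad\text{for all }i.
\end{equation}

Clearly 1) implies 2). Assume 2). Every adjacent leader and follower in the extension is a copy of such a pair in the path. By Lemma~\ref{move.lem}, the hypothesis of Lemma~\ref{circle.lem} holds. Thus $|d(i)-d(-i)|\le1$, which is (\ref{half.eq}).

Suppose that $q$ is odd. Then $\alpha i$ is never a half-integer, so (\ref{half.eq}) determines $h$. The one set that satisfies it must be optimal. Its extension has $\max d-\min d<1$, so it is a rotation of $w^\star$, and Theorem~\ref{cycle.thm} gives its rate.

Suppose that $q$ is even. Then (\ref{half.eq}) determines $h(i)$ except at the $n/q$ indices $0<i<n$ with $i\equiv q/2\pmod q$. There, $d(i)=\pm\frac12$. Let $S$ be optimal, and let $i$ be such an index. We have $|d(i)-d(-i)|=1$, so the equality case of Lemma~\ref{circle.lem} applies. One of the nodes $i$, $i+1$ is a leader, the other is a follower, and $\psi$ is exactly $\sigma$ times as large at the follower. By Lemma~\ref{move.lem}, exchanging them gives another optimal set. This exchange reverses the sign of $d(i)$ and changes no other value of $d$ on the path. All $2^{n/q}$ sign choices are therefore optimal.

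It remains to compute the rate for even $q$. An optimal set for the $q$-node path, extended by reflection to $n$ nodes, satisfies (\ref{half.eq}) and keeps its rate. So we may take $n=q$ and $d(q/2)=\frac12$. Then $d$ takes values in $(-\frac12,\frac12]$, and $w_1\cdots w_q$ is a rotation of a period of $w^\star$. Also, $w_{q+1-i}=w_i$ for $1\le i<q/2$. Solving (\ref{rec.eq}) inward from the two ends gives
\[
\psi_q/\psi_1=\psi_{q/2+1}/\psi_{q/2}=\sigma.
\]
Since $\psi_0=\psi_1$ and $\psi_q=\psi_{q+1}$, the matrix $A_{w_1}\cdots A_{w_q}$ has eigenvalue $\sigma^{-1}$. Its determinant is one, so its trace is $\sigma+\sigma^{-1}=\sqrt{\kappa^2+4}$.

The reflected word has $\max d-\min d=1$, so it is not a rotation of $w^\star$. By Theorem~\ref{cycle.thm}, $\lambda(S)$ lies strictly below the smallest root of $\Delta=2$. By (\ref{det.eq}), $\Delta$ is strictly decreasing up to that root. This identifies $\lambda(S)$ as claimed.
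\end{IEEEproof}

\subsection{Leaders on a Continuous Loop}

On a loop of length $\ell$, the counterpart of $H_S$ is
\[
-\frac{d^2}{dx^2}+\sum_{j=1}^k\kappa_j\,\delta(x-s_j),
\]
where $s_1,\dots,s_k$ are distinct points in cyclic order. Its eigenfunctions are continuous, and $\psi'$ jumps by $\kappa_j\psi(s_j)$ at $s_j$. Here we can allow unequal gains.

\begin{theorem}\label{loop.thm}
Let $\kappa_1,\dots,\kappa_k>0$, and let $\omega_\star$ be the unique positive solution of
\[
\omega\ell=2\sum_{j=1}^k\beta_j(\omega),\qquad
\beta_j(\omega)=\arctan\frac{\kappa_j}{2\omega}.
\]
The lowest eigenvalue is at most $\omega_\star^2$. Equality holds if and only if, for each $j$ modulo $k$, the arc from $s_j$ to $s_{j+1}$ has length $(\beta_j(\omega_\star)+\beta_{j+1}(\omega_\star))/\omega_\star$. In particular, for equal gains, equal spacing is the unique maximizer up to rotation.
\end{theorem}

\begin{IEEEproof}
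Let $\omega^2>0$ be the lowest eigenvalue, with eigenfunction $\psi>0$. The Pr\"ufer angle $\chi=\arctan(\psi'/(\omega\psi))$ satisfies $\chi'=-\omega$ between leaders. At $s_j$, the value of $\tan\chi$ jumps by $\kappa_j/\omega$. The derivative of $\arctan$ is even and strictly decreasing on $[0,\infty)$. Hence $\chi$ jumps by at most $2\beta_j(\omega)$, with equality only if it jumps from $-\beta_j(\omega)$ to $\beta_j(\omega)$.

Summing around the loop gives $\omega\ell\le2\sum_j\beta_j(\omega)$. The right side decreases in $\omega$, so $\omega\le\omega_\star$. Equality forces the stated arc lengths.

Conversely, given these lengths, let $\chi$ fall linearly from $\beta_j(\omega_\star)$ to $-\beta_{j+1}(\omega_\star)$ on the $j$th arc. The integral of $\omega_\star\tan\chi$ over this arc is $\log\cos\beta_{j+1}-\log\cos\beta_j$, and these integrals sum to zero. Thus $\psi=\exp\int\omega_\star\tan\chi$ is a positive periodic eigenfunction with eigenvalue $\omega_\star^2$.
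\end{IEEEproof}

The case of equal gains is the conjecture in~\cite{E19}. For unequal gains, the optimal value does not depend on the cyclic order of the leaders.

\subsection{Optimality at Every Time}

The rate governs $P_t$ only for large $t$. Under two further assumptions, the fastest set in a cycle is best for all $t$.

\begin{theorem}\label{time.thm}
Consider a cycle with $n=ck\ge3$ nodes, where $c\ge2$ is an integer, and let $\kappa\ge4$. If a set $S$ of $k$ leaders is not equally spaced, then
\[
P_t(S)>P_t(S^\star)\quad\text{for every }t>0.
\]
\end{theorem}

The proof is given in the Appendix. Under these assumptions, integration in $t$ shows that equal spacing also uniquely minimizes the total variance at every horizon $T>0$, and $\tr H_S^{-p}$ for every $p>0$.

\section{Comparison to Noise-Free Leaders}\label{compare.sec}

With noise-free leaders in a cycle, the followers converge at rate $2-2\cos(\pi/c_{\max})$, where $c_{\max}$ is the longest gap. Every set with $c_{\max}=\lceil n/k\rceil$ is then fastest. Minimizing the steady-state variance narrows the choice to gaps that differ by at most one~\cite{PYZ17}. By Theorem~\ref{cycle.thm}, maximizing the rate at any finite gain narrows it to a single cyclic order.

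In a long path, the noise-free leaders of least variance leave end segments about one third as long as the interior gaps~\cite{PYZ17}. For the convergence rate, Theorem~\ref{path.thm} gives about one half, at every gain.

\section{Numerical Examples}\label{ex.sec}

Let $\kappa=1$. In a cycle with $n=3m$ and $k=2m$, the optimal word is $(011)^m$. Its slowest mode is $1$ at leaders and $\sqrt2$ at followers, and its rate is $2-\sqrt2\approx0.586$. The word $(01)^m1^m$ has the same gaps in a different order. It contains a long alternating stretch, and a slowly varying cutoff of the alternating mode bounds its rate by $(5-\sqrt{17})/2+o(1)\approx0.438$ as $m\to\infty$. The order of the gaps alone can thus cost a quarter of the rate.

For $n=2k\ge4$, the best rate in the cycle is $(5-\sqrt{17})/2$. In the path, the optimal sets take either node from each of the pairs $\{1,2\},\{3,4\},\dots$, and their rate is $(3-\sqrt5)/2\approx0.382$. The loss from deleting one edge does not diminish as $n$ grows.

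\section{Conclusion}\label{concl.sec}

We have found all fastest sets of noise-corrupted leaders in unweighted cycles and paths with a common gain, and we have solved the corresponding problem on a continuous loop. We expect that the maximally even set minimizes $P_t$ in a cycle for all $n$, $k$, $\kappa$, and $t$. We have proved this only when $k\mid n$ and $\kappa\ge4$.

\appendix[Proof of Theorem~\ref{time.thm}]

We compare characteristic polynomials by cutting words and exchanging their halves, as in the theory of Frenkel--Kontorova ground states~\cite{AL83}. To control all times at once, we prove each inequality coefficient by coefficient.

\subsection{Positive Series}

Let $z=-\lambda$ be large and positive, and write $a=2+z=2\cosh\theta$. Fix a sufficiently large constant $Z$, depending only on $c$ and $\kappa$, and put $\epsilon=1/(z+Z)$. Let $\mathcal P$ be the class of power series in $\epsilon$ with nonnegative coefficients. It is closed under sums, products, and coefficientwise limits. It contains $1/(z+\mu-p)$ whenever $\mu\le Z$ and $p\in\mathcal P$.

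Write $X\preceq Y$ if $\log(Y/X)\in\mathcal P$. This relation is transitive and respects products. It holds whenever $X/Y=1-\rho$ with $\rho\in\mathcal P$ and $\rho=O(\epsilon)$. Every $\rho$ below is $O(\epsilon)$, by comparison of degrees in $z$.

A gap of length $j$ has word $0^{j-1}1$ and matrix $M_j=A_0^{j-1}A_1$. For $j\ge1$, the functions
\[
U_j=\frac{\sinh j\theta}{\sinh\theta},\quad C_j=2\cosh j\theta,\quad F_j=C_j+\kappa U_j
\]
are monic polynomials in $z$, and $F_j=\tr M_j$.

\begin{lemma}\label{poly.lem}
For $1\le j\le c$, the functions $1/F_j$ and $U_j/U_c$ are in $\mathcal P$. For $1\le m\le c/2$, so are $U_m/F_{c-m}$ and $C_m/F_c$.
\end{lemma}

\begin{IEEEproof}
Describe a root $z=-(2-2\cos\vartheta)$ by its angle $\vartheta$. The angles of $U_m$ are $i\pi/m$, $1\le i<m$, and those of $C_m$ are $(i-\frac12)\pi/m$, $1\le i\le m$. By sign changes, $F_j$ has an angle in $((i-\frac12)\pi/j,\,i\pi/j)$ for each $1\le i<j$. Its one remaining root is real.

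In each ratio, we can therefore pair every numerator factor $z+\mu'$ with its own denominator factor $z+\mu$, where $\mu\le\mu'$. The quotient $1+(\mu'-\mu)/(z+\mu)$ is in $\mathcal P$, as is the reciprocal of each unpaired factor.
\end{IEEEproof}

We also use the following identity. If $N_j=b_+e^{j\theta}+b_-e^{-j\theta}$, then
\begin{equation}\label{sinh.eq}
N_lN_m-N_0N_{l+m}=-4b_+b_-\sinh l\theta\,\sinh m\theta.
\end{equation}

\subsection{Infinite Words}

For a one-sided infinite word $v$, define the continued fraction
\[
g(v)=\frac1{a+\kappa v_1-g(v_2v_3\cdots)}\in\mathcal P.
\]
Let $v^\star=(0^{c-1}1)^\infty$ and $g^\star=g(v^\star)$. From now on, $\psi$ is the decaying solution of (\ref{rec.eq}) for $v^\star$, with $\psi_0=1$. Each ratio $\psi_{i+1}/\psi_i$ is the value of $g$ at a tail of $v^\star$. The number $y=\psi_c\in\mathcal P$ is the small eigenvalue of $M_c$, so
\begin{equation}\label{y.eq}
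yF_c=1+y^2.
\end{equation}

Let $\eta$ and $\xi$ be left and right eigenvectors of $M_c$ for the eigenvalue $1/y$, with $\eta\xi=1$. For a list of gaps, define
\[
T(c_1,\dots,c_r)=\eta M_{c_1}\cdots M_{c_r}\xi.
\]
Adding a gap $c$ at either end multiplies $T$ by $T(c)=1/y$. We view the list as a two-sided word, continued by gaps $c$ in both directions.

Choose a block of letters within the list. Let $u$ and $v$ be the words to its left and right, both read outward. The product of $\eta$ and the matrices left of the block is proportional to $(1,-g(u))$. The product to the right is proportional to $(1,g(v))\tp$. Hence $T$ is the product of a left scalar, a right scalar, and the determinant of the tridiagonal matrix of the block, with $g(u)$ and $g(v)$ subtracted from its first and last diagonal entries. The scalars cancel when we compare two lists with the two obtained by exchanging their right parts.

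\begin{lemma}\label{list.lem}
Let $\kappa\ge4$ and $\tau(j)=T(c)^{1-c+j}\,T(c-1)^{c-j}$. Every list of gaps satisfies
\[
T(c_1,\dots,c_r)\preceq\tau(c_1)\cdots\tau(c_r).
\]
\end{lemma}

\begin{IEEEproof}
\emph{Case 1: one gap, of length at most $c$.} We have $\xi\eta=(M_c-yI)/(y^{-1}-y)$ and $M_{c-m}=A_0^{-m}M_c$. Thus
\[
T(c-m)=\frac{N_m}{1-y^2},\qquad N_m=F_{c-m}-yC_m.
\]
With $\beta=\kappa/(2\sinh\theta)$, the sequence $N_m$ has coefficients $b_\pm=(1\mp\beta)e^{\mp c\theta}-y$. By (\ref{y.eq}), $b_+b_-=-\beta^2$, and (\ref{sinh.eq}) gives
\[
\frac{T(c-l-m)\,T(c)}{T(c-l)\,T(c-m)}=1-\kappa^2\frac{U_l}{N_l}\frac{U_m}{N_m}.
\]
For $1\le m\le c/2$, Lemma~\ref{poly.lem} shows that
\[
\frac{U_m}{N_m}=\frac{U_m}{F_{c-m}}\Big(1-\frac{1+y^2}{F_{c-m}}\cdot\frac{C_m}{F_c}\Big)^{-1}\in\mathcal P.
\]
Every integer from $2$ to $c-1$ is a sum $l+m$ with $1\le l,m\le c/2$. The claim is an equality for the gaps $c$ and $c-1$, so it follows for all shorter gaps by induction.

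\emph{Case 2: all gaps have length at most $c$.} For $0\le i\le c$, we have $\psi_i=(U_{c-i}+yU_i)/U_c$. For $1\le m<c$, equations (\ref{sinh.eq}) and (\ref{y.eq}) then give $\psi_1\psi_m-\psi_0\psi_{m+1}=\kappa yU_m/U_c$. Therefore
\[
g^\star-g(0^{c-m-1}1v^\star)=\psi_1-\frac{\psi_{m+1}}{\psi_m}
=\kappa\,\frac{U_m}{U_c}\,\frac{\psi_c}{\psi_m}\in\mathcal P.
\]
Prefixing the same letter to two words multiplies the difference of their $g$ values by a product of two $g$ values. By changing one gap at a time, we obtain $g^\star-g(v)\in\mathcal P$ whenever $v$ consists of finitely many gaps of length at most $c$, followed by $v^\star$.

Take as the block the leader that ends the first gap, and exchange right parts with the list $(c)$. The block determinant is $a+\kappa-g(u)-g(v)$, and we find
\[
\frac{T(c_1,\dots,c_r)}{T(c_1)\,T(c_2,\dots,c_r)}=1-R(u)R(v),
\]
where
\[
R(v)=\frac{g^\star-g(v)}{a+\kappa-g^\star-g(v)}\in\mathcal P.
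\]
Induction on $r$ reduces the claim to Case 1.

\emph{Case 3: some gap $c_j$ exceeds $c$.} Only this case uses $\kappa\ge4$. We first show that
\begin{equation}\label{flux.eq}
y(\kappa-g^\star)\in\mathcal P.
\end{equation}

Let $\vartheta=\pi/(c+1)$. Let $\phi$ solve (\ref{rec.eq}) for $v^\star$, with $a$ replaced by $2\cos\vartheta$ and with $\phi_i=\sin i\vartheta$ for $0\le i\le c$. Then $\phi_{c+1}=\kappa\phi_c$. Suppose that $\phi_m>0$ and $\phi_{m+1}=s\phi_m$ at a leader $m$, with $s\in[3,\kappa]$. For $0\le i\le c$,
\[
\frac{\phi_{m+i}}{\phi_m}=\frac{(s-2\cos\vartheta)\sin i\vartheta+\sin(i+1)\vartheta}{\sin\vartheta}>0.
\]
The ratio at the next leader is $\kappa-1/(s-2\cos\vartheta)$, which is again in $[3,\kappa]$. So the ratios $p_i=\phi_{i+1}/\phi_i$, $i\ge1$, lie in a compact subset of $(0,\infty)$.

We now pass to the flux $J_i=\phi_{i+1}\psi_i-\phi_i\psi_{i+1}$, as in the duality of birth-and-death chains~\cite{KM57}. With $E=2-2\cos\vartheta$, we have $J_{i-1}-J_i=(z+E)\phi_i\psi_i$. Eliminating $\psi$ gives, for $i\ge1$,
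\[
J_i=\epsilon\big[(Z-E-p_i-p_i^{-1})J_i+p_iJ_{i-1}+p_i^{-1}J_{i+1}\big].
\]
For large $Z$, all weights are nonnegative, and $J_0=\sin\vartheta>0$. Induction on the power of $\epsilon$ shows that every $J_i$ is in $\mathcal P$. Since $J_c=\phi_c\,y(\kappa-g^\star)$, this proves (\ref{flux.eq}).

Take as the block the first $c$ zeros of the gap $c_j$, with outer words $u$ and $v$. Pair it with the block $10^{c-2}1$ of the list $(c,c-1)$, whose outer words are both $v^\star$. A block with interior $0^{c-2}$ and end diagonal entries $x,x'$ has determinant
\[
D(x,x')=U_{c-1}xx'-U_{c-2}(x+x')+U_{c-3},
\]
where $U_0=0$ and $U_{-1}=-1$. Put $b=a+\kappa-g^\star$. Since $U_{c-2}^2-U_{c-1}U_{c-3}=1$,
\[
D(x,b)D(b,x')-D(x,x')D(b,b)=(b-x)(b-x').
\]
The block of $v^\star$ gives $D(a,b)=1/y$, and so $D(a-g(u),b)=(1-g(u)g^\star)/y$. Exchange the last letters of the two blocks, together with everything to their right. After canceling a factor $T(c)$, we obtain
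\[
\frac{T(c_1,\dots,c_r)\,T(c-1)}{T(c_1,\dots,c_{j-1},c)\,T(c_j-1,c_{j+1},\dots,c_r)}=1-\rho,
\]
where
\[
\rho=\frac{y(\kappa-g^\star+g(u))}{1-g(u)g^\star}\cdot\frac{y(\kappa-g^\star+g(v))}{1-g(v)g^\star}.
\]
By (\ref{flux.eq}), $\rho\in\mathcal P$. The exchange lowers the total excess $\sum_i\max(c_i-c,0)$ by one, and $\tau(c_j)\tau(c-1)=\tau(c)\tau(c_j-1)$. Induction on the excess reduces the claim to Case 2.
\end{IEEEproof}

\subsection{Closing the Cycle}

\begin{IEEEproof}[Proof of Theorem~\ref{time.thm}]
Let $c_1,\dots,c_k$ be the gaps of $S$, and let $y_S$ be the small eigenvalue of $M_{c_1}\cdots M_{c_k}$. Let $T_N$ be the value of $T$ on this list repeated $N$ times. The mean gap is $c$, so Lemma~\ref{list.lem} gives $T_N\preceq y^{-Nk}$.

By diagonalization, $T_N=By_S^{-N}+(1-B)y_S^N$ with $B$ independent of $N$. All dominant eigenvectors involved are proportional to $(1,O(\epsilon))$, so $B=1+O(\epsilon)$. Hence, coefficientwise,
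\[
\delta:=\log\frac{y_S}{y^k}=\lim_{N\to\infty}\frac1N\log\frac{y^{-Nk}}{T_N}\in\mathcal P.
\]
By (\ref{det.eq}), $\det(H_S+zI)=(1-y_S)^2/y_S$. It follows that
\[
\log\frac{\det(H_{S^\star}+zI)}{\det(H_S+zI)}
=\delta+2\sum_{m\ge1}\frac{y^{km}(e^{m\delta}-1)}m\in\mathcal P.
\]
The coefficient of $\epsilon^p$ on the left is $\Gamma_p/p$, where
\[
\Gamma_p=\tr(ZI-H_S)^p-\tr(ZI-H_{S^\star})^p.
\]
So $\Gamma_p\ge0$ for all $p\ge1$. By Theorem~\ref{cycle.thm}, the two spectra differ, so some $\Gamma_p$ is positive. Therefore, for every $t>0$,
\[
P_t(S)-P_t(S^\star)=e^{-2tZ}\sum_{p\ge1}\frac{(2t)^p}{p!}\,\Gamma_p>0.
\]
\end{IEEEproof}

\end{document}
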